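# Bad examples for the iterative rounding method on strengthened relaxations for mincost k-connected spanning subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the iterative rounding method needs an edge of large fractional value in every iteration. Aazami, Cheriyan and Laekhanukit showed that the setpair LP for the mincost $k$-connected spanning subgraph problem may offer only edges of value $O(1/\sqrt k)$. We show that tightening the LP does not remove this obstacle. Fix $k\ge16$, and consider any closed convex relaxation that is at least as tight as the setpair LP and whose solutions stay feasible when an edge is rounded up. If the relaxation can be optimized exactly in polynomial time and P $\ne$ NP, then there are instances, with some edges pre-selected and more edges needed, in which every optimal solution gives every remaining edge a value below $1/(\sqrt k-3)$. The same conclusion holds with no complexity assumption for $n^\delta$ levels of the Lasserre hierarchy, and for all such relaxations that have a linear extended formulation of size $2^{n^\delta}$ or a semidefinite one of polynomial size. Here $n$ is the number of nodes and $\delta>0$ depends on $k$.

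*Keywords:* iterative rounding method, node connectivity, setpair relaxation, lift-and-project hierarchies, extended formulations

## 1. Introduction

Network design problems ask for a cheapest subgraph with prescribed connectivity. The iterative rounding method of Jain [12] attacks them by solving an LP relaxation, fixing an edge of highest value at one, and repeating. If an edge of value at least $\alpha$ is always available, then the output costs at most $1/\alpha$ times the optimum. Jain proved this property with $\alpha=1/2$ for edge-connectivity requirements. Fleischer, Jain and Williamson [7] extended it to element connectivity and to node-connectivity requirements of at most two.

In the *mincost $k$-connected spanning subgraph* problem, the input is an undirected graph on $n$ nodes with nonnegative edge costs, and the chosen spanning subgraph must be $k$-node-connected. Cheriyan, Vempala and Vetta [6] applied iterative rounding to the setpair LP of Frank and Jordán [8] for this problem. Aazami, Cheriyan and Laekhanukit [1] then constructed an extreme point of this LP whose fractional values are all about $2/\sqrt k$. They asked whether a modified method could avoid their example.

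One successful modification changes the instance. For $n\ge k^3(k-1)+k$, Cheriyan and Végh [5] buy some edges in advance, after which an edge of value at least $1/2$ is always available. Recently, Belgi and Nutov [2] used a different kind of rounding to obtain a 23-approximation for all $n$ and $k$.

Another natural modification keeps the rounding rule and tightens the relaxation, and there are reasons to expect this to work. A single round of lift-and-project cuts off every fractional extreme point of an LP, including the one in [1]. The tightest relaxation, the integer hull, has $\alpha=1$. Moreover, by [2], no inapproximability result can rule out a small constant $\alpha$. This contrasts with general node-connectivity requirements, which are hard to approximate within $k^{\Omega(1)}$ [4].

We show that an obstacle of order $1/\sqrt k$ nevertheless persists in every efficiently solvable tightening, unless P = NP. We encode Max-3SAT in a face of the setpair polytope in such a way that an edge of value noticeably above $1/\sqrt k$ reveals a little information about an assignment. If such edges were always available, then collecting this information over many iterations would show that the relaxation approximates Max-3SAT too well.

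The layout of our graph, with columns, $w$-nodes and a central clique, is adapted from [1], which builds on Ravi and Williamson [15]. We also use parallel repetition [16] and the standard device of shrinking an alphabet by hashing. The final transfer of lower bounds is in the style of [3, 18].

We use the following notation. Let $G=(V,E)$ be $k$-connected. A *setpair* $W=(W_t,W_h)$ is a pair of disjoint nonempty node sets. The edges with one end in each of these sets *cover* $W$, and they form the set $\delta(W)$. Put $f(W)=k-|V\setminus(W_t\cup W_h)|$. We write $x(F)=\sum_{e\in F}x_e$ and $[p]=\{1,\dots,p\}$, and $\chi_F$ is the incidence vector of $F$. The standard relaxation is

$$
(\texttt{Setpair-LP})\qquad \min\ c\cdot x\quad\text{subject to}\quad x(\delta(W))\ge f(W)\ \ \forall W,\qquad 0\le x\le 1 .
$$

A setpair is *tight* if its constraint holds with equality. For $J\subseteq E$, let $P_J$ be the set of feasible solutions with $x_e=1$ for all $e\in J$.

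A *strengthening* for $G$ is a family of compact convex sets $Q_J$, $J\subseteq E$, with two properties:

- **(S1)** $Q_J\subseteq P_J$, and $Q_J$ contains every integral point of $P_J$.
- **(S2)** If $x\in Q_J$ and $e\notin J$, then raising $x_e$ to one gives a point of $Q_{J\cup\{e\}}$.

The set $Q_J$ is the relaxation used once the edges of $J$ have been picked. Property (S2) is the self-reducibility on which Jain's analysis rests. Here are three sources of strengthenings.

- Add to (`Setpair-LP`) any valid inequalities $a\cdot x\ge\beta$ with $a\ge0$.
- Take any compact convex $Q$ between the integer hull and $P_\emptyset$, close it upwards in $[0,1]^E$, and let $Q_J$ be the face where $x_e=1$ on $J$. Minimizing nonnegative costs over $Q_J$ amounts to minimizing over $Q$ after making $J$ free.
- Let $Q_J$ be the *level-$d$ Lasserre relaxation* of $P_J$. Its points are the vectors $(\tilde{\mathbb E}[x_e])_{e\in E}$, where $\tilde{\mathbb E}$ is a linear functional on the polynomial functions of degree at most $2d+1$ on $\{x\in\{0,1\}^E: x_e=1\ \forall e\in J\}$. We require $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[s^2g]\ge0$ for every constraint $g\ge0$ and every $s$ of degree at most $d$. Property (S2) holds because setting $x_e=1$ in a setpair constraint adds to it a nonnegative multiple of $1-x_e$.

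An *$\alpha$-bad instance* consists of a set $J\subseteq E$ and nonnegative costs $c$ such that $(V,J)$ is not $k$-connected and **every** minimizer $x$ of $c\cdot x$ over $Q_J$ has $x_e<\alpha$ for all $e\notin J$. In particular, $Q_J$ then has an extreme point whose unfixed coordinates are all below $\alpha$. A *spectrahedron of order $s$* is an affine section of the cone of $s\times s$ positive semidefinite matrices.

**Theorem 1.1.** *Fix integers $p\ge2$ and $k\ge(p+1)^2+2$, and a number $\alpha$ with $1/p<\alpha\le1$. There are $\delta>0$ and $k$-connected graphs $G_m=(V,E)$ with edge sets $E_0\subseteq E$, for $m=3,4,\dots$, constructible in time polynomial in $m$, such that the following holds. Let a strengthening be given for each $G_m$, and let $n=|V|$.*

*(a) Suppose that one can decide in polynomial time, given $G_m$, rational costs $c\ge0$ and a rational $\beta$, whether $\min\{c\cdot x:x\in Q_{E_0}\}\le\beta$. Unless P = NP, the graph $G_m$ has an $\alpha$-bad instance for infinitely many $m$.*

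*(b) For all sufficiently large $m$, the graph $G_m$ has an $\alpha$-bad instance whenever $Q_{E_0}$*

- *(i) contains the level-$\lfloor n^\delta\rfloor$ Lasserre relaxation of $P_{E_0}$, or*
- *(ii) is a linear image of a polytope with at most $2^{n^\delta}$ facets, or*
- *(iii) is a linear image of a spectrahedron of order at most $n^{\delta\log n/\log\log n}$.*

For $k\ge16$, the choice $p=\lfloor\sqrt{k-2}\rfloor-1$ allows $\alpha=1/(\sqrt k-3)$. The choice $p=3$ rules out Jain's value $1/2$ for all these relaxations once $k\ge18$.

Like the result of [1], Theorem 1.1 concerns the guarantee available in one iteration. For the variant of the method that picks all edges of nearly highest value at once, we also bound the cost of the output.

**Corollary 1.2.** *Fix $0<\theta<1$ and $\varepsilon>0$, and let $\alpha=1/(p-1+\theta)$. Consider the variant that picks, in each iteration, every unfixed edge whose value is at least $\theta$ times the highest value of an unfixed edge. The bad instances of Theorem 1.1 can be chosen so that this variant, started from $J$, pays at least $p-\varepsilon$ times the optimal cost of augmenting $J$.*

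## 2. The family of examples

Fix $p$, $k$ and $\alpha$ as in Theorem 1.1. Table 1 lists the other parameters. In it, $\gamma<1$ is the absolute constant of Claim 2.6. Every parameter except $m$ is a constant.

| Symbol | Meaning | Value |
|---|---|---|
| $q$ | tracks per column | $q=p+1$, so $k-1\ge q^2+1$ |
| $r$ | number of repetitions | an integer $r\ge5$ with $\gamma^{r/2}\le(\alpha-1/p)/2$ |
| $\eta$ | gap obtained for Max-3SAT | $\eta=(\alpha-1/p)/(2r)$ |
| $m$ | number of Boolean variables | $m\ge3$ |

*Table 1: Parameters of the construction.*

### 2.1. The base graph and its tracks

The graph is built from *columns*, *$w$-nodes* and a *central clique* $C_*$. Each column has $q$ *tracks*, indexed by $\mathbb Z_q=\{0,1,\dots,p\}$, and each $w$-node *taps* some tracks. The taps are specified in Sections 2.2 and 2.3. They obey two rules:

- a $w$-node taps at most $q$ tracks, all in different columns;
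- a column is tapped by at most $k-1$ of the $w$-nodes.

The base graph $G_0=(V,E_0)$ is as follows. A *private* node means a new node of $C_*$ that is used for no other purpose.

- A column is a clique on $k$ nodes, one of which is its *$v$-node*. The $v$-node has no other neighbours. Every other node $z$ of the column has exactly one neighbour $\bar z$ outside the column, called its *mate*.
- If a $w$-node taps track $j$ of a column, then it is the mate of one node of that column, and we say that this node *lies on track $j$*. All remaining mates are private nodes.
- Each $w$-node is joined to enough private nodes to make its degree exactly $k-1$. It gets at least one, since $q<k-1$.
- Each track has a private *exit node*, with no base edge leaving $C_*$.
- The clique $C_*$ consists of the private nodes and $k+1$ further nodes, one of which is called $r^*$.

The edges of $E\setminus E_0$ are the *augmenting edges*. Consider a column with $v$-node $v$, and a track of it with nodes $z_1,\dots,z_l$ (in any fixed order) and exit node $y$. The *edges of the track* are the augmenting edges

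$$v\bar z_1,\quad z_1\bar z_2,\quad\dots,\quad z_{l-1}\bar z_l,\quad z_l\,y .$$

If $l=0$, the only edge is $vy$. A $w$-node that taps a track is incident to exactly one edge of that track. All other augmenting edges are *links*, which join pairs of $w$-nodes. The graph has no parallel edges.

For a node set $S$, let $\Gamma(S)$ be its set of outside neighbours in $G_0$, and let $W(S)=(S,\,V\setminus(S\cup\Gamma(S)))$. Let $\mathcal L$ be the family of setpairs $W(S)$ in which $S$ is either

- a single $w$-node, or
- the $v$-node of a column together with an initial segment, possibly empty, of one of its tracks.

In both cases $|\Gamma(S)|=k-1$. In the second case this is because $\Gamma(S)$ consists of $k-|S|$ column nodes and $|S|-1$ mates. Hence every $W\in\mathcal L$ has $f(W)=1$, and no base edge covers it.

### 2.2. Registers

A *register* stores a probability distribution on $\mathbb Z_q$ in many columns at once. This lets the distribution take part in arbitrarily many constraints, although each column has only $k$ nodes.

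A register has columns $C_0,\dots,C_{N-1}$ and three kinds of $w$-nodes.

- **Window nodes.** For each $0\le i\le N-q$ and $j\in\mathbb Z_q$, one node taps track $j+l$ of $C_{i+l}$, for every $l=0,\dots,q-1$.
- **Comparison nodes.** For each $1\le i\le q-1$ and $j\in\mathbb Z_q$, one node taps track $j$ of a column whose index is $i$ modulo $q$. For every $j'\ne j$, the same node taps track $j'$ of a column whose index is $0$ modulo $q$.
- **Ports.** A port has a *type* $I\subseteq\mathbb Z_q$. For every $j\notin I$ it taps track $j$ of some column. Only ports are incident to links.

We take $N$ to be $q$ times the total number of taps made by comparison nodes and ports, and we place all these taps in distinct columns. Each column is then tapped by at most $q^2$ window nodes and at most one other node. So both rules of Section 2.1 hold.

**Claim 2.1.** *Let $x\in\mathbb R^E$ be nonnegative. The setpairs of $\mathcal L$ that belong to a register are all tight if and only if there is a probability distribution $X$ on $\mathbb Z_q$ such that*

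1. *in every column of the register, each edge of track $j$ has value $X(j)$, and*
2. *at every port of type $I$, the links have total value $X(I)$.*

The proof is in the Appendix. We call $X$ the *content* of the register.

### 2.3. Augmenting edges between registers

A *clause* is a disjunction of three literals on distinct variables, chosen from $m$ Boolean variables. A *block* $b=(b_1,\dots,b_r)$ is any sequence of $r$ clauses. A *label* $a\in\Sigma=(\{0,1\}^3)^r$ assigns values to the three variables of $b_i$, separately for each $i$.

A *probe* is a pair $u=(t,h)$, where $t\in[m]^r$ and $h:\{0,1\}^r\to[p]$ is any function. We write $u\sim b$ if variable $t_i$ occurs in $b_i$ for every $i$. In that case, let $a|_t\in\{0,1\}^r$ list the values that $a$ gives to these $r$ occurrences, and put

$$\pi_{ub}(a)=h(a|_t).$$

Every probe is adjacent to some block, and every block to some probe.

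The graph $G_m$ has a register $R_u$ for every probe $u$, and a register $R_{uba}$ for every $u\sim b$ and $a\in\Sigma$. Its links are listed below. Each port mentioned is a new one, and there are no other ports.

- **(L1)** For $u\sim b$, $a\in\Sigma$ and $j\in[p]$, link a port of type $\{j\}$ of $R_u$ to a port of $R_{uba}$. The second port has type $\{0,j\}$ if $j=\pi_{ub}(a)$, and type $\{j\}$ otherwise.
- **(L2)** For $u\sim b$ and $j\in[p]$, create one port of type $\{j\}$ of $R_u$. Link it to a port of type $\{0\}$ of $R_{uba}$ for every $a\in\pi_{ub}^{-1}(j)$. There may be no such $a$.
- **(L3)** For every block $b$, label $a$ and pair of distinct probes $u,u'\sim b$, link a port of type $\{0\}$ of $R_{uba}$ to a port of type $\{0\}$ of $R_{u'ba}$.

This defines $G_m$. Each block is adjacent to a constant number of probes, so $n=\Theta(m^{3r})$. The graph does not depend on any particular formula.

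The *module* of a probe $u$ consists of $R_u$ and all the registers $R_{uba}$. Let $\mathcal L_u\subseteq\mathcal L$ be its setpairs, and let $F_u$ be the set of edges that cover some member of $\mathcal L_u$. Thus $F_u$ consists of the track edges of the module and the links at its ports. We say that $x$ is *tight at $u$* if all of $\mathcal L_u$ is tight.

For $j\in[p]$, let $\lambda_u(j)$ be the value of a fixed edge of track $j$ in $R_u$. Let $\nu_{ub}(a)$ be the value of a fixed edge of track $0$ in $R_{uba}$. These quantities are coordinates of $x$ indexed by edges of $F_u$.

**Claim 2.2.** *Let $x\ge0$ be tight at $u$.*

1. *For each $b\sim u$, the vector $\nu_{ub}$ is a probability distribution on $\Sigma$, and $\nu_{ub}(\pi_{ub}^{-1}(j))=\lambda_u(j)$ for all $j\in[p]$.*
2. *Every $e\in F_u$ has $x_e\le\max_{j\in[p]}\lambda_u(j)$.*
3. *If $x$ is also tight at $u'$, and $u,u'\sim b$, then $\nu_{ub}=\nu_{u'b}$.*

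*Proof.* Apply Claim 2.1 to the registers of the module. Let $X$ be the content of $R_{uba}$, and put $j_0=\pi_{ub}(a)$. The links (L1) give

$$X(0)+X(j_0)=\lambda_u(j_0),\qquad X(j)=\lambda_u(j)\quad(j\in[p]\setminus\{j_0\}).\tag{1}$$

Summing these equations gives $\sum_{j\in[p]}\lambda_u(j)=1$. In particular, track $0$ of $R_u$ has value zero. The links (L2) give $\nu_{ub}(\pi_{ub}^{-1}(j))=\lambda_u(j)$, and part 1 follows.

By (1), each track of the module has value at most $\max_j\lambda_u(j)$, and the same bound holds for the total link value at each port. This proves part 2. Part 3 follows from the links (L3). □

Part 2 is the purpose of the construction. A module handles distributions on the large set $\Sigma$, yet all its edges are small unless the single distribution $\lambda_u$ on $p$ points has a large entry.

Next we define an integral vector $x^\sigma$ for each assignment $\sigma\in\{0,1\}^m$. Let $a_b^\sigma$ be the label that $\sigma$ induces on $b$. For $u=(t,h)$, put $j_u^\sigma=h(\sigma_{t_1},\dots,\sigma_{t_r})$. Then $\pi_{ub}(a_b^\sigma)=j_u^\sigma$ whenever $u\sim b$. The vector $x^\sigma$ has value one on exactly the following edges:

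- the base edges;
- the edges of track $j_u^\sigma$ in every column of $R_u$;
- in every column of $R_{uba}$, the edges of track $0$ if $a=a_b^\sigma$, and of track $j_u^\sigma$ otherwise;
- the links (L1) with $j=j_u^\sigma$, and the links (L2) and (L3) with $a=a_b^\sigma$.

**Claim 2.3.** *Each $x^\sigma$ lies in $P_{E_0}$ and is tight at every probe. Each coordinate of $x^\sigma$ depends on at most $3r$ variables of $\sigma$. For every setpair $W$, the function $\sigma\mapsto x^\sigma(\delta(W))-f(W)$ is a sum of nonnegative functions that each depend on at most $6r$ variables. Moreover, $G_m$ is $k$-connected and $G_0$ is $(k-1)$-connected.*

The proof is in the Appendix.

### 2.4. From edges of large value to labels

Fix a strengthening for $G_m$. For a set $A$ of probes, put

$$J(A)=E\setminus\bigcup_{u\in A}F_u,\qquad H_A=\{x\in Q_{J(A)}:\ x_e\ge\alpha\text{ for some }e\notin J(A)\}.$$

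If $A$ contains every probe, then $J(A)=E_0$. A *trap* is a pair $(A,y)$ such that $A\neq\emptyset$, the point $y\in Q_{J(A)}$ is tight at every $u\in A$, and $y\notin\operatorname{conv}(H_A)$.

**Claim 2.4.** *Let $(A,y)$ be a trap. There are rational costs $c\ge0$, vanishing on $J(A)$, such that $(J(A),c)$ is an $\alpha$-bad instance. The instance remains $\alpha$-bad if we add to $c$ any nonnegative multiple of $\chi_{\delta(W)}$, where $W\in\mathcal L_u$ and $u\in A$.*

*Proof.* Put $J=J(A)$ and $\mathcal L_A=\bigcup_{u\in A}\mathcal L_u$. No edge of $J$ covers a setpair of $\mathcal L_A$, so $(V,J)$ has a node cut of size $k-1$.

The set $\operatorname{conv}(H_A)$ is compact and does not contain $y$. Hence there is a rational vector $c'$ with $c'\cdot y<c'\cdot x$ for all $x\in H_A$. All points of $Q_J$ agree on $J$, so we may assume that $c'$ vanishes on $J$.

For $W\in\mathcal L_A$ and $x\in Q_J$ we have $y(\delta(W))=1\le x(\delta(W))$. Therefore, adding a nonnegative multiple of $\chi_{\delta(W)}$ to $c'$ preserves the strict inequalities. Every edge outside $J$ covers some $W\in\mathcal L_A$, so

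$$c=c'+M\sum_{W\in\mathcal L_A}\chi_{\delta(W)}$$

is nonnegative for a large integer $M$. For this cost vector, and for the modified ones in the claim, $y$ is cheaper than every point of $H_A$. So no minimizer lies in $H_A$. □

It remains to show that a strengthening without traps approximates Max-3SAT. Let

$$Q^*=\{x\in Q_{E_0}:\ x(\delta(W))=1\ \ \forall W\in\mathcal L\}.$$

By (S1) and Claim 2.3, this set contains every $x^\sigma$. For each block $b$, fix one probe $u\sim b$ and write $\nu_b=\nu_{ub}$. On $Q^*$ the choice does not matter, by Claim 2.2.

A *formula* $\varphi$ is a nonempty multiset of clauses. Let $\varphi(\sigma)$ be the fraction of its clauses satisfied by $\sigma$, and let $\operatorname{opt}(\varphi)=\max_\sigma\varphi(\sigma)$. The formula determines a random pair $u=(t,h)\sim b$ as follows. The clauses $b_i$ are drawn uniformly and independently from $\varphi$. Each $t_i$ is drawn uniformly and independently from the variables of $b_i$. The function $h$ is uniformly random and independent of $(b,t)$.

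Let $\operatorname{sat}_b(a)$ be the fraction of the $r$ clauses of $b$ that $a$ satisfies. Let $Z_b=\{a:\operatorname{sat}_b(a)<1\}$. Define two linear functions of $x$:

$$\operatorname{val}_\varphi(x)=\mathbb E_b\sum_{a}\nu_b(a)\operatorname{sat}_b(a),\qquad \operatorname{err}_\varphi(x)=\mathbb E_b\,\nu_b(Z_b).$$

Then $\operatorname{val}_\varphi(x^\sigma)=\varphi(\sigma)$. Since $1-\operatorname{sat}_b(a)\ge1/r$ on $Z_b$, we also have

$$\operatorname{err}_\varphi(x)\le r\,(1-\operatorname{val}_\varphi(x))\qquad(x\in Q^*).\tag{2}$$

A *labeling* chooses a label $a_b$ for each block and a number $g_u\in[p]$ for each probe. Its *score* is $\Pr[\,a_b\notin Z_b\text{ and }\pi_{ub}(a_b)=g_u\,]$.

**Claim 2.5.** *Suppose that there is no trap. For every formula $\varphi$ and every $x\in Q^*$, some labeling has score at least $\alpha-\operatorname{err}_\varphi(x)$.*

*Proof.* We remove the probes one at a time. Throughout, we maintain

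- a set $A$ of remaining probes, and a number $g_u\in[p]$ for each $u\notin A$;
- a point $y\in Q_{J(A)}$ that is tight at every $u\in A$;
- for each block $b$, a distribution $\mu_b$ on $\Sigma$ that equals $\nu_{ub}$, evaluated at $y$, whenever $u\in A$ and $u\sim b$.

Initially $A$ contains all probes, $y=x$ and $\mu_b=\nu_b$. Let $\omega_{ub}$ be the probability of the pair $(u,b)$, and define

$$\Phi=\sum_{u\sim b,\ u\notin A}\omega_{ub}\Big(\mu_b\big(\pi_{ub}^{-1}(g_u)\big)-\alpha\Big)\;-\;\sum_{u\sim b}\omega_{ub}\,\mu_b(Z_b).$$

Initially $\Phi=-\operatorname{err}_\varphi(x)$. While $A\ne\emptyset$ we perform three steps, none of which decreases $\Phi$.

*Step 1: move to a point with a large edge.* Since $(A,y)$ is not a trap, $y$ is a convex combination, with positive coefficients, of points $y^i\in H_A$. By (S1), each $y^i$ satisfies all setpair constraints. So every setpair that is tight for $y$ is tight for each $y^i$.

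If $b$ is adjacent to some $u\in A$, let $\mu_b^i$ be $\nu_{ub}$ evaluated at $y^i$. By Claim 2.2, this is a distribution and does not depend on the choice of $u$. For all other blocks, let $\mu_b^i=\mu_b$. Then $\mu$ is the same convex combination of the $\mu^i$. As $\Phi$ is affine in $\mu$, we can replace $(y,\mu)$ by some $(y^i,\mu^i)$ without decreasing $\Phi$.

*Step 2: remove a probe.* Now $y_e\ge\alpha$ for some $u\in A$ and $e\in F_u$. By Claim 2.2(2), there is $j\in[p]$ with $\lambda_u(j)\ge\alpha$. Set $g_u=j$ and delete $u$ from $A$. By Claim 2.2(1), the new terms of $\Phi$ are $\omega_{ub}(\lambda_u(j)-\alpha)\ge0$.

*Step 3: round up.* Raise $y$ to one on all edges that have just entered $J(A)$. By (S2), we again have $y\in Q_{J(A)}$. None of these edges lies in a set $F_{u'}$ with $u'\in A$. So for each remaining probe $u'$, tightness and the distributions $\nu_{u'b}$ are unchanged.

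When $A=\emptyset$, the inequality $\Phi\ge-\operatorname{err}_\varphi(x)$ reads

$$\sum_{u\sim b}\omega_{ub}\Big(\mu_b\big(\pi_{ub}^{-1}(g_u)\big)-\mu_b(Z_b)\Big)\ \ge\ \alpha-\operatorname{err}_\varphi(x).$$

If each $a_b$ is drawn from $\mu_b$, then the expected score is at least the left-hand side. □

**Claim 2.6.** *There is an absolute constant $0<\gamma<1$ such that, for every $r$, if $\operatorname{opt}(\varphi)\le9/10$ then every labeling has score at most $1/p+\gamma^{r/2}$.*

The proof is in the Appendix. Combining Claims 2.5 and 2.6 with Table 1 and (2) gives the following.

**Corollary 2.7.** *Suppose that there is no trap and that $\operatorname{opt}(\varphi)\le9/10$. Then every $x\in Q^*$ satisfies $\operatorname{err}_\varphi(x)\ge r\eta$ and $\operatorname{val}_\varphi(x)\le1-\eta$.*

### 2.5. Proofs of the main results

Consider a convex set together with points $x^\sigma$ in it and linear functions $\operatorname{val}_\varphi$ such that $\operatorname{val}_\varphi(x^\sigma)=\varphi(\sigma)$ for all $\sigma$ and $\varphi$. Call it an *$\eta$-relaxation* if $\operatorname{val}_\varphi\le1-\eta$ on the whole set whenever $\operatorname{opt}(\varphi)\le9/10$. By Corollary 2.7, $Q^*$ is an $\eta$-relaxation if there is no trap.

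We use four known results. In the last three, $\varepsilon_0>0$ is a suitable constant, $0<\eta<1/10$ is fixed, and $m$ is sufficiently large.

- **(F1)** (Håstad [11].) It is NP-hard to distinguish $\operatorname{opt}(\varphi)=1$ from $\operatorname{opt}(\varphi)\le9/10$.
- **(F2)** (Grigoriev [10], Schoenebeck [17].) There are a formula $\varphi$ with $\operatorname{opt}(\varphi)\le9/10$ and a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $\varepsilon_0m$ on $\{0,1\}^m$ such that $\tilde{\mathbb E}[1]=\tilde{\mathbb E}[\varphi]=1$, and $\tilde{\mathbb E}[s^2]\ge0$ whenever $\deg s\le\varepsilon_0m/2$.
- **(F3)** (Kothari, Meka and Raghavendra [13, Theorem 1.2], applied to the bounds of [10, 17].) No $\eta$-relaxation is a linear image of a polytope with at most $2^{m^{\varepsilon_0}}$ facets.
- **(F4)** (Lee, Raghavendra and Steurer [14, Theorem 1.5 and Section 6.1].) No $\eta$-relaxation is a linear image of a spectrahedron of order at most $m^{\varepsilon_0\log m/\log\log m}$.

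*Proof of Theorem 1.1.* By Claim 2.4, it suffices to find traps.

(a) Suppose that only finitely many $G_m$ have a trap. Given a formula $\varphi$, add unused variables so that $m$ exceeds all these indices. Define nonnegative rational costs by

$$c\cdot x=\sum_{W\in\mathcal L}x(\delta(W))+\operatorname{err}_\varphi(x).$$

If $\sigma$ satisfies $\varphi$, then $c\cdot x^\sigma=|\mathcal L|$. Conversely, any $x\in Q_{E_0}$ with $c\cdot x\le|\mathcal L|$ lies in $Q^*$ and has $\operatorname{err}_\varphi(x)=0$. By Corollary 2.7, no such $x$ exists when $\operatorname{opt}(\varphi)\le9/10$. So one query with $\beta=|\mathcal L|$ solves the problem in (F1), and P = NP.

(b) Recall that $n=\Theta(m^{3r})$. We take $\delta$ sufficiently small in terms of $r$ and $\varepsilon_0$.

In case (i), we then have $d=\lfloor n^\delta\rfloor=o(m)$. Take $\varphi$ and $\tilde{\mathbb E}$ from (F2). For a polynomial $\psi$ of degree at most $2d+1$ in the edge variables, put $\tilde{\mathbb E}'[\psi]=\tilde{\mathbb E}[\psi(x^\sigma)]$. This is defined because each coordinate of $x^\sigma$ has degree at most $3r$ in $\sigma$.

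Let $g\ge0$ be a constraint of (`Setpair-LP`). By Claim 2.3, $g(x^\sigma)$ is a sum of nonnegative functions of at most $6r$ variables. Each of these is the square of a function of degree at most $6r$. So, if $\deg s\le d$, then $(s^2g)(x^\sigma)$ is a sum of squares of functions of degree at most $3rd+6r\le\varepsilon_0m/2$. Hence $\tilde{\mathbb E}'[s^2g]\ge0$.

It follows that $x=\tilde{\mathbb E}[x^\sigma]$ lies in the level-$d$ Lasserre relaxation, and therefore in $Q_{E_0}$. By linearity, $x\in Q^*$ and $\operatorname{val}_\varphi(x)=\tilde{\mathbb E}[\varphi]=1$. Corollary 2.7 shows that there is a trap.

In cases (ii) and (iii), note that $Q^*$ is obtained from $Q_{E_0}$ by imposing linear equations. So it has a representation of the same kind and of no larger size. By the choice of $\delta$, (F3) or (F4) shows that $Q^*$ is not an $\eta$-relaxation. Hence there is a trap. □

*Proof of Corollary 1.2.* Take a trap $(A,y)$ and the costs $c$ of Claim 2.4. Let $W$ be the setpair of a port of type $\{0,j\}$ in the module of some $u\in A$. Exactly $p$ edges cover $W$, namely $p-1$ track edges and one link.

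Use the costs $c+M'\chi_{\delta(W)}$ with $M'>0$. By Claim 2.4, every optimal solution has all unfixed values below $\alpha$. The $p$ values on $\delta(W)$ sum to at least one, so each exceeds $1-(p-1)\alpha=\theta\alpha$. The variant therefore picks all $p$ edges in its first iteration and pays at least $pM'$.

On the other hand, the support of any $x^\sigma$ is $k$-connected and contains exactly one edge of $\delta(W)$. So the optimal cost is at most $M'+c(E)$. The corollary follows by taking $M'$ large. □

## 3. Conclusions

The obstacle found in [1] does not depend on the choice of inequalities. It appears in every strengthening that can be optimized exactly in polynomial time, unless P = NP, and unconditionally in the three models of Theorem 1.1(b). As in [1], the bad instances only ask to raise the connectivity by one, since $J\supseteq E_0$.

These instances are easy to approximate. The neighbours of $r^*$ form a clique, so $r^*$ lies in no minimal node cut of a graph between $G_0$ and $G_m$. Such a graph is therefore $k$-connected if and only if it has $k$ openly disjoint paths from $r^*$ to every other node. The directed version of this rooted problem has an integral polytope, by Frank and Tardos [9]. Averaging the two directions of each edge gives a tractable half-integral relaxation, and a 2-approximation. That relaxation does not imply the setpair constraints, which shows why (S1) requires $Q_J\subseteq P_J$.

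Our bound on the cost of the output covers only the variant in Corollary 1.2. We leave open whether some tractable strengthening makes the one-edge-at-a-time method a constant-factor approximation algorithm. By Theorem 1.1, such a result could not come from a constant lower bound on the value of the picked edge that holds for every $J$, unless P = NP.

## Appendix A. Proofs of claims

### Appendix A.1. Proof of Claim 2.1

Consider a column $C_i$ with $v$-node $v$. The setpair $W(\{v\})$ is covered by exactly the first edges of the $q$ tracks. Now let $S$ consist of $v$ and the first $l$ nodes of track $j$. The mates of these nodes lie in $\Gamma(S)$. So $W(S)$ is covered by exactly the $(l+1)$-st edge of track $j$ and the first edges of the other tracks.

Hence the setpairs of the column are all tight if and only if the edges of each track $j$ have a common value $X_i(j)$ and $\sum_jX_i(j)=1$.

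Suppose that all setpairs of the register are tight. The setpair of a $w$-node is covered by all augmenting edges at that node. For $0\le i<N-q$, the window nodes $(i,j)$ and $(i+1,j+1)$ give

$$\sum_{l=0}^{q-1}X_{i+l}(j+l)=1=\sum_{l=1}^{q}X_{i+l}(j+l).$$

Subtracting gives $X_i(j)=X_{i+q}(j)$. Thus $X_i$ depends only on $i$ modulo $q$. The comparison node $(i,j)$ now gives

$$X_i(j)+\sum_{j'\ne j}X_0(j')=1,$$

that is, $X_i(j)=X_0(j)$. So all columns carry the same distribution $X$. At a port of type $I$, the track edges have total value $1-X(I)$. Hence the links there have total value $X(I)$.

Conversely, suppose that conditions 1 and 2 hold. The column setpairs are tight, as shown above. Each window node and each comparison node taps every track index exactly once, so its edges have total value one. At a port of type $I$, the total is $(1-X(I))+X(I)=1$. □

### Appendix A.2. Proof of Claim 2.3

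*Tightness.* In each register, $x^\sigma$ selects the same track in all columns, so condition 1 of Claim 2.1 holds with a point mass as the content. We check condition 2.

For a link (L1), each of its two ports has a type containing the selected track exactly when $j=j_u^\sigma$. When $a=a_b^\sigma$, this uses $\pi_{ub}(a_b^\sigma)=j_u^\sigma$. A port of type $\{0\}$ of $R_{uba}$ has a single link, which is selected exactly when track $0$ is. At the port of $R_u$ created in (L2), the number of selected links is one if $j=\pi_{ub}(a_b^\sigma)=j_u^\sigma$, and zero otherwise. By Claim 2.1, all of $\mathcal L$ is tight.

*Locality.* For each node $z$, define a set $F(z)$ of augmenting edges:

- if $z\in C_*$, then $F(z)=\emptyset$;
- if $z$ is in a column, then $F(z)$ consists of the track edges of that column;
- if $z$ is a $w$-node, then $F(z)$ consists of the links at $z$ and all track edges of the columns that $z$ taps.

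In $R_{uba}$, the selected track and the selected links depend only on the variables of $b$. In $R_u$, with $u=(t,h)$, the selected track depends only on the variables of $t$. The links at any one port of $R_u$ depend only on the variables of a single block $b\sim u$, and these include the variables of $t$. Hence the restriction of $x^\sigma$ to $F(z)$ depends on at most $3r$ variables. Every augmenting edge lies in some $F(z)$, so the same bound holds for each coordinate.

*Connectivity.* Call an edge *selected* if it has value one in $x^\sigma$. We prove the following statement.

(∗) Let $Y$ be a set of fewer than $k$ nodes and edges, and let $z\notin Y$ be a node. Then some path from $z$ to $C_*$ avoids $Y$ and uses only selected edges of $E_0\cup F(z)$.

This is trivial for $z\in C_*$. Suppose that $z$ is in a column, and let $z_1,\dots,z_l$ be the nodes of the selected track. Start with the $k-1$ edges that join nodes of the column to their mates. Replace the edges $z_1\bar z_1,\dots,z_l\bar z_l$ by the $l+1$ edges of the track. The result matches all $k$ nodes of the column to distinct outside nodes.

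Extend each matching edge that ends at a $w$-node to a private neighbour of that node. This gives $k$ node-disjoint paths from the column to $C_*$. Adding the clique edges at $z$ gives $k$ paths from $z$ to $C_*$ that share only $z$. One of them avoids $Y$.

Now suppose that $z$ is a $w$-node. Its $k-1$ base neighbours lie in $C_*$ or in columns that it taps. It also has one selected augmenting edge. This edge leads either to a further node of a tapped column or to another $w$-node. In the second case, extend it to a private neighbour of that $w$-node. We obtain $k$ paths that share only $z$, each ending in $C_*$ or in a tapped column. One of them avoids $Y$. If it ends in a column, apply the previous case to its end node. This proves (∗).

The clique $C_*$ has more than $k$ nodes, so it stays connected after fewer than $k$ nodes and edges are deleted. Together with (∗), this shows that no two nodes $z,z'$ can be separated by fewer than $k$ other nodes and edges in the graph of selected edges of $E_0\cup F(z)\cup F(z')$.

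Let $W$ be any setpair. Choose $z\in W_t$ and $z'\in W_h$, and put $D=\delta(W)\cap(E_0\cup F(z)\cup F(z'))$. The nodes outside $W_t\cup W_h$ and the selected edges of $D$ separate $z$ from $z'$ in that graph. Hence $x^\sigma(D)\ge f(W)$. Now write

$$x^\sigma(\delta(W))-f(W)=\big(x^\sigma(D)-f(W)\big)+\sum_{e\in\delta(W)\setminus D}x^\sigma_e .$$

Each term on the right is nonnegative and depends on at most $6r$ variables. In particular, $x^\sigma\in P_{E_0}$, and $G_m$ is $k$-connected.

Finally, without augmenting edges, the proof of (∗) still gives $k-1$ paths in each case. So $G_0$ is $(k-1)$-connected. □

### Appendix A.3. Proof of Claim 2.6

In the clause–variable game for $\varphi$, one player receives a random clause and assigns its three variables. The other player receives a random variable of that clause and assigns it. They win if the clause is satisfied and the answers agree.

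The second player's strategy is an assignment, which violates at least a tenth of the clauses. On each violated clause the players lose with probability at least $1/3$. So the game has value at most $29/30$.

Raz's theorem [16] states that the $r$-fold parallel repetition of a two-player game of value at most $1-\varepsilon$ has value at most $\gamma^r$, where $\gamma<1$ depends only on $\varepsilon$ and the number of possible answers. Hence there is an absolute constant $\gamma<1$ such that, for all choices of labels $a_b$ and strings $\tau_t\in\{0,1\}^r$,

$$\Pr[\,a_b\notin Z_b\text{ and }a_b|_t=\tau_t\,]\le\gamma^r.\tag{3}$$

Fix a labeling. For each $t$ of positive probability and each $\tau\in\{0,1\}^r$, put

$$\rho_t(\tau)=\Pr[\,a_b\notin Z_b\text{ and }a_b|_t=\tau\mid t\,].$$

Then $\sum_\tau\rho_t(\tau)\le1$. Choosing each $\tau_t$ to maximize $\rho_t$ in (3) gives $\mathbb E_t\max_\tau\rho_t(\tau)\le\gamma^r$.

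Put $D_j=\rho_t(h^{-1}(j))$ for $j\in[p]$. The function $h$ is independent of $(b,t)$, and $g_u$ depends only on $(t,h)$. So the score is at most $\mathbb E_t\,\mathbb E_h\max_jD_j$.

Fix $t$. The values $h(\tau)$ are independent and uniform in $[p]$. Hence each $D_j$ has mean at most $1/p$ and variance at most $\frac1p\sum_\tau\rho_t(\tau)^2$. By Jensen's inequality,

$$
\mathbb E_h\max_jD_j\ \le\ \frac1p+\mathbb E_h\Big(\sum_j(D_j-\mathbb E_hD_j)^2\Big)^{1/2}
\ \le\ \frac1p+\Big(\sum_\tau\rho_t(\tau)^2\Big)^{1/2}
\ \le\ \frac1p+\Big(\max_\tau\rho_t(\tau)\Big)^{1/2}.
$$

Averaging over $t$ and applying Jensen's inequality again bounds the score by $1/p+\gamma^{r/2}$. □
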